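# Structure Learning for Temporal Data on Hidden Networks: Two Snapshots Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery for temporal data on networks asks which features drive which others when every unit also responds to its neighbours. Existing methods take the network as input. We show that it can be left unobserved. For $n$ units and $d$ features in a sparse nonlinear additive noise model, two consecutive snapshots determine the network, the intra-snapshot DAG and the inter-snapshot graph exactly, provided that $d\gtrsim\log n$ and $n\gtrsim\log d$. Both conditions are necessary. The link functions and noise variances are unknown, and no stationarity, mixing, faithfulness or weak interference is assumed. Our algorithm, TWo-snapshot Identification of NEtworks and causal graphs (TWINE), runs in quasi-polynomial time. It runs in polynomial time, at every fixed noise level, when $n\asymp d$, lagged effects are additive and the first snapshot is Gaussian white noise. This case contains the problem of matching two noisy matrices whose rows and columns have both been shuffled. We handle it with a new list-decoding method, based on the noncommutative Grothendieck inequality, which tolerates arbitrary corruption of one of the two matrices.

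## 1 Introduction

Causal discovery seeks to infer a directed acyclic graph (DAG) among features from observational data. When the observations come from interacting units, a unit's features depend on one another and on the recent past of its neighbours. Fan et al. (2023) modelled such data linearly. Chen and Yi (2024) introduced a nonlinear version and a score-matching algorithm for it, PICK.

Both methods need the network at every time step. In applications, the network that carries influence is often unrecorded. It can be estimated from a long panel if it stays fixed. If it changes at every step, as these models allow, each network is used in one transition only, and each coordinate of that transition is observed once.

Recovery is still conceivable because structure is shared. All features of a unit use the same neighbours, and all units use the same link functions. Given the network, the units are samples for learning the links. Given the links, the features are samples for learning the network. The difficulty is to start when neither is given.

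The main contributions are the following.

1. We prove that two snapshots determine the hidden network and both causal graphs when $d\gtrsim\log n$ and $n\gtrsim\log d$ (Theorem 2). Each condition is necessary even if the other structure is revealed (Theorem 5). Up to constants, learning both takes no more data than learning each with the other given.
2. We give polynomial-time algorithms for $n\asymp d$. Recovery is exact for nonlinear models with additive lagged effects and a white-noise start (Theorem 3). It is almost exact for stationary linear models (Theorem 4).
3. We prove a list-decoding theorem for matrix matching (Theorem 1). It works at every constant correlation, even if an adversary chooses the second matrix after seeing the first.

## 2 Related works

Nonlinear additive noise models are identifiable from independent samples (Peters et al., 2014). Rolland et al. (2022) order their variables by score matching, and Zhu et al. (2023) analyse that method for bounded links. Our subroutine for a known network does not use scores. It follows the source-to-leaf scheme of Gao et al. (2020), with a normality test in place of equal variances.

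Unknown networks have been estimated from long panels (de Paula et al., 2025) and sequential experiments (Gleich et al., 2026). The theory of matrix autoregression in Chen et al. (2021) also lets the time horizon grow. The closest single-observation result we know is that of Zhou (2014), who recovers two undirected graphs from one matrix-normal sample. That method uses Gram matrices, which are informative because covariance matrices have positive trace. A transition matrix can have trace zero.

When features are already aligned, $d\asymp\log n$ is the threshold for matching the rows of two Gaussian databases (Dai et al., 2019). Ding and Li (2022) match two symmetric Gaussian matrices in polynomial time at any constant correlation. Li (2025) allows an adversary to alter a principal minor covering a vanishing fraction of the vertices. Theorem 1 treats separate row and column permutations and lets the adversary alter every entry.

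Several ingredients are borrowed. Enumerating logarithmically many seeds appears in Arora et al. (2002), and enumerating a constant number in Alon et al. (1998) and Ding and Li (2022). Greedy decomposition with a noncommutative Grothendieck oracle is due to Naor et al. (2014), following Frieze and Kannan (1999). Our new step is to turn seeds into Schur multipliers. These force the oracle's output to be compressible, and so prevent it from fitting noise.

## 3 Preliminaries and Problem Setup

**Notation.** For $n\times d$ matrices, put $\langle E,F\rangle=(nd)^{-1}\sum_{u,j}E_{uj}F_{uj}$ and $\|E\|^2=\langle E,E\rangle$. The norms $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are not normalized, and $\circ$ is the entrywise product. A *contraction* is a matrix of operator norm at most 1.

Let $\mathcal B_n$ be the set of $n\times n$ matrices whose absolute row and column sums are at most 1. By Birkhoff's theorem, it is the convex hull of the signed permutation matrices.

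The *proportional regime* means $n/\kappa\le d\le\kappa n$ with $\kappa$ fixed and $n\to\infty$. Constants $c,C>0$ may depend on fixed parameters, but never on $n,d\ge2$. Running times count real arithmetic operations and evaluations of finitely many fixed functions.

**Problem Setup.** We observe consecutive snapshots $X=X^{(t-1)}$ and $Y=X^{(t)}$ in $\mathbb R^{n\times d}$, and nothing else. The network is a family of sets $\mathcal N(u)\subseteq[n]$, with aggregation matrix
$$A_{uv}=\frac{\mathbf 1\{v\in\mathcal N(u)\}}{\sqrt{|\mathcal N(u)|\,|\mathcal N(v)|}}.$$
The data satisfy
$$Y_{uj}=f_j\big(Y_{u,\mathsf{pa}(j)},\,(AX)_{u,\mathsf{lp}(j)}\big)+\sigma_jZ_{uj},\tag{1}$$
where the $Z_{uj}$ are independent standard normal variables, independent of $X$. The parent sets $\mathsf{pa}(j)$ define the intra-snapshot DAG $W$. The lagged parent sets $\mathsf{lp}(j)$ define the inter-snapshot graph $P$.

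For an undirected network with $u\in\mathcal N(u)$, this is the one-lag model of Chen and Yi (2024). We also allow directed networks without self-loops. Fix an integer $k\ge2$ and a number $K\ge2$.

**Assumption 1 (Sparsity).** The network, $W$ and $P$ have all in-degrees and out-degrees at most $k$. The sets $\mathcal N(u)$ and $\mathsf{lp}(j)$ are nonempty.

**Assumption 2 (Links).** Each $f_j$ is $K$-Lipschitz, $|f_j|\le K$, and $1/K\le\sigma_j\le K$. For each argument of $f_j$, there are two points with coordinates in $[-K,K]$ that differ only in that argument and whose values differ by at least $1/K$. We call them a *witness pair*.

A model $\theta=(\mathcal N,W,P,f,\sigma)$ is *admissible* if it satisfies these two assumptions. A random array is *regular* if, in some fixed order, each entry is conditionally Gaussian given the earlier ones, with mean in $[-K,K]$ and standard deviation in $[1/K,K]$.

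**Assumption 3 (Earlier snapshot).** The rows of $X$ are independent and regular.

Assumption 3 holds for Gaussian white noise. It also holds, conditionally on the past, whenever $X$ was itself produced by (1), from any earlier state and through any earlier network. We condition on that past throughout, and take $\mathcal N$ to be fixed before $X$ is drawn. The array $(X,Y)$ is then regular.

## 4 The TWINE Algorithm

### 4.1 Illustration of the main idea for a shuffled copy

Suppose that $Y$ is a noisy copy of $\Pi X\Pi'$ for unknown permutation matrices $\Pi,\Pi'$. The maximum of $\langle Y,LXS\rangle$ over contractions $L,S$ can be approximated efficiently. Unfortunately, contractions have as many parameters as the data have entries, so the maximum is large even when $X$ and $Y$ are independent. We need a smaller class.

An $n\times n$ contraction $L$ is **$\delta$-compressible** if some matrix $L^\circ$ with at most $\delta n^2$ nonzero entries satisfies $\|L-L^\circ\|_F^2\le\delta n$. Every member of $\mathcal B_n$ is $\delta$-compressible once $n\ge\delta^{-2}$: keep its entries of modulus at least $\delta$.

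**Lemma 1.** *For every $\varepsilon\in(0,1)$ there is $\gamma\in(0,1)$ such that, for every $\delta\in(0,1)$, there is a polynomial-time algorithm with the following property. Its input is a pair of $n\times d$ matrices with $\|R\|\le1$ and*
$$\frac1{nd}\sum_{v,i}X_{vi}^4\le1,\qquad\|X\|_{\rm op}\le\frac\delta3\sqrt{nd}.\tag{2}$$
*If $\langle R,\Pi X\Pi'\rangle\ge\varepsilon$ for some $\Pi\in\mathcal B_n$ and $\Pi'\in\mathcal B_d$, it returns $\delta$-compressible $L,S$ with $\langle R,LXS\rangle\ge\gamma$.*

The essential point is that $\gamma$ does not depend on $\delta$. The signal stays fixed while the capacity to overfit is made as small as we wish.

**Theorem 1 (List decoding).** *In the proportional regime, let $X$ have i.i.d. centred entries of sub-Gaussian norm at most $K$. For every $\varepsilon>0$ there are a constant $\ell$ and a polynomial-time algorithm such that the following holds with probability $1-o(1)$ over $X$.*

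*For every $Y$ with $\|Y\|\le1$, the algorithm computes from $(X,Y)$ lists $\mathcal L_u\subseteq[n]$ of size at most $\ell$. They satisfy*
$$\langle Y,\Pi X\Pi'\rangle\le\varepsilon$$
*for all $\Pi'\in\mathcal B_d$ and all $\Pi\in\mathcal B_n$ that vanish on the pairs $(u,v)$ with $v\in\mathcal L_u$.*

Thus, if $Y$ correlates with any shuffled copy of $X$, the matched rows found in the lists carry all but $\varepsilon$ of that correlation. Since $Y$ is arbitrary, the unknown intra-snapshot effects in (1) can be treated as corruption.

### 4.2 The algorithm

Define $\rho(f,g)=\sup_x|f(x)-g(x)|/(1+|x|)$. A *candidate row* is a vector in $\mathbb R^n$ with between 1 and $k$ nonzero entries, each of the form $(pq)^{-1/2}$ with $p,q\in[k]$.

The **feature step** (Algorithm 2) learns the links from a set of units whose aggregates are mostly known.

**Lemma 2.** *For every accuracy $\varepsilon>0$ there are $\eta(\varepsilon),C>0$ with the following property. Fix a set $U$ of $m\ge C\log d$ units. With probability at least $1-e^{-m/C}$, the following holds for every matrix $H$ that agrees with $AX$ on all but $\eta(\varepsilon)m$ rows in $U$. The feature step returns $W$ and $P$ exactly, with estimates satisfying $\rho(\hat f_j,f_j)\le\varepsilon$ and $|\hat\sigma_j-\sigma_j|\le\varepsilon$ for all $j$.*

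The **unit step** estimates $\mathcal N(u)$ by the support of a candidate row $a$ that minimizes
$$\sum_j\big(Y_{uj}-\hat f_j(Y_{u,\mathsf{pa}(j)},(aX)_{\mathsf{lp}(j)})\big)^2.\tag{3}$$

**Lemma 3.** *There are $\varepsilon_0,C>0$ such that, if $d\ge C\log n$, the following holds with probability at least $1-e^{-d/C}$. Given the true $W,P$ and any links bounded by $K$ with $\max_j\rho(\hat f_j,f_j)\le\varepsilon_0$, the unit step returns every $\mathcal N(u)$.*

A wrong network might appear to fit when paired with wrong links or reversed edges. The next lemma excludes this.

**Lemma 4.** *There are $c_0,C>0$ such that, for $d\ge C$ and every admissible $\theta'$ with $\mathcal N'(u)\ne\mathcal N(u)$ for at least $\eta n$ units,*
$$\mathbb E_\theta\sqrt{p_{\theta'}(Y\mid X)/p_\theta(Y\mid X)}\le e^{-c_0\eta nd}.$$

**Algorithm 1 (TWINE).**

*Input:* $X$, $Y$ and nonempty lists $\mathcal L_u$, by default $\mathcal L_u=[n]$. The constants $\varepsilon_1$ and $C_1$ are chosen in Appendix C.6.

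1. Draw a uniformly random set $U$ of $m=\lceil C_1\log d\rceil$ units.
2. For every choice of candidate rows $a_u$ supported in $\mathcal L_u$, $u\in U$:
   - run the feature step on $U$ with $H_u=a_uX$ and accuracy $\varepsilon_1$;
   - run the unit step on all units;
   - keep the resulting model if it is admissible.
3. Let $\tilde A$ be the aggregation matrix of the kept model with the largest likelihood.
4. Run the feature step on all units with $H=\tilde AX$ and accuracy $\varepsilon_0$. Run the unit step and return the result.

**Convergence of TWINE.**

**Theorem 2 (Two snapshots suffice).** *For every $\alpha\in(0,1)$ there is $C=C(k,K,\alpha)$ such that, under Assumptions 1–3 and*
$$d\ge C\log n,\qquad n\ge C\log d,$$
*TWINE returns $(\mathcal N,W,P)$ exactly with probability at least $1-\alpha$. Its running time is at most $\exp(C\log n\log d)$.*

Once the links are learned, Lemma 3 applies to each later transition. A sequence of $T$ different networks is therefore recovered when $d\gtrsim\log(nT)$.

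**Algorithmic complexity.** Only the enumeration in step 2 is superpolynomial. Lists of constant size reduce it to $C^m=d^{O(1)}$ choices, and Theorem 1 supplies such lists.

**Theorem 3 (Polynomial time).** *In the proportional regime, let the model be admissible, let $X$ have i.i.d. standard normal entries, and suppose that*
$$f_j(y,h)=f_j^0(y)+\sum_{i\in\mathsf{lp}(j)}g_{ji}(h_i).$$
*For every $\alpha>0$, a polynomial-time algorithm returns $(\mathcal N,W,P)$ exactly with probability at least $1-\alpha$ for all large $n$.*

The functions $f_j^0$ and $g_{ji}$ are unknown, and $W$ may have any depth. The sums of sines simulated by Chen and Yi (2024) have this form. A white-noise snapshot describes a cold start or a randomized assignment.

In the linear model $Y=YW+AXP+Z$ of Fan et al. (2023), where $W$ and $P$ are weight matrices, the white-noise start can be dropped. Write this model as $Y=AXB+E$, with $B=P(I-W)^{-1}$ and $E=Z(I-W)^{-1}$.

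**Theorem 4 (Dependent snapshots).** *In the proportional regime, let $Y=AXB+E$ with $A/K\in\mathcal B_n$ and $B/K\in\mathcal B_d$. Let $X,E$ be independent centred Gaussian matrices whose vectorizations have covariance eigenvalues in $[1/K,K]$. For every $\varepsilon>0$, a polynomial-time algorithm returns $\hat T$ such that, with probability $1-o(1)$,*
$$\|\hat T-A\otimes B\|_F^2\le\varepsilon nd.$$
*If the nonzero entries of $A$ have modulus at least $1/K$ and $\|B\|_F^2\ge d/K$, it recovers the support of $A$ with at most $4K^3\varepsilon n$ errors.*

After enlarging $K$, the stationary law satisfies the hypothesis on $X$ whenever $\|A\|_{\rm op}\|B\|_{\rm op}$ is at most a fixed number below 1.

**Identifiability Discussion.** Neither size condition in Theorem 2 can be improved, even for undirected networks with self-loops.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold under Assumptions 1–3.*

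1. *If $d\le c\log n$, every estimator of $\mathcal N$ fails with probability at least $1/2$ on some model, even when $(W,P,f,\sigma)$ is known.*
2. *If $n\le c\log d$, the same holds for every estimator of $W$, and for every estimator of $P$, even when $\mathcal N$ is known.*

## 5 Conclusion

The network need not be observed in order to learn causal structure from temporal network data. With logarithmically many features, one transition reveals it together with both causal graphs.

The results are theoretical, and we report no experiments. The constants and exponents are large, and some come from compactness. Bounded degree is stronger than the edge-count assumption of Chen and Yi (2024). Whether Theorem 2 holds in polynomial time in its full generality remains open.

## Appendix A. A brief description of two tools

**Noncommutative Grothendieck rounding** (Naor et al., 2014, Theorem 1). There are an absolute constant $C_G$ and a polynomial-time algorithm with the following property. Given a real bilinear form on pairs of square matrices, it returns two orthogonal matrices achieving at least $1/C_G$ of the maximum over orthogonal pairs.

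Contractions form the convex hull of the orthogonal matrices. By padding with zeros and taking corners, the same guarantee holds for pairs of contractions of sizes $n$ and $d$. Any failure probability of randomized rounding can be made exponentially small by repetition, and we suppress it.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $\xi$ has independent centred coordinates of bounded sub-Gaussian norm, then
$$\mathbb P\big(|\xi^\top M\xi-\mathbb E\xi^\top M\xi|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\|M\|_F^2},\frac s{\|M\|_{\rm op}}\Big\}\Big).$$

## Appendix B. Deferred algorithms

By Arzelà–Ascoli, the links satisfying Assumption 2 with at most $2k$ arguments contain a finite $\varepsilon'$-net for $\rho$. Fix one, and fix an $\varepsilon'$-net of $[1/K,K]$.

**Algorithm 2 (Feature step).** The parameters $\varepsilon'$ and $\tau$ depend on the accuracy and are chosen in Appendix C.3. Start with $O=\emptyset$ and repeat until $O=[d]$.

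1. Search over $j\notin O$, sets $I\subseteq O$ and $J\subseteq[d]$ of size at most $k$, and net elements $g,s$.
2. Accept a candidate if the empirical law of $Y_{uj}-g(Y_{u,I},H_{u,J})$, $u\in U$, is within Kolmogorov distance $\tau$ of $N(0,s^2)$. If there is none, report failure.
3. For one accepted candidate, record $(I,J,g,s)$ as the mechanism of $j$ and add $j$ to $O$.

**Algorithm 3 (Greedy fit).** The inputs are $\varepsilon$, $\delta$, a matrix $X$ satisfying (2), and $Y$ with $\|Y\|\le1$. Start with $\hat Y=0$ and repeat.

1. Apply Lemma 1 to $R=Y-\hat Y$. Stop if it finds no pair with $\langle R,LXS\rangle\ge\gamma$.
2. Replace $\hat Y$ by $t(\hat Y+\gamma LXS)$, where $t\in[0,1]$ minimizes the distance to $Y$.

Since $\|LXS\|\le\|X\|\le1$, each round lowers $\|R\|^2$ by at least $\gamma^2$. The output therefore has the form
$$\hat Y=\sum_{s\le r}c_sL_sXS_s,\qquad r\le\gamma^{-2},\quad0\le c_s\le1,\tag{4}$$
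with all $L_s,S_s$ being $\delta$-compressible. The stopping rule and the optimality of $t$ give, respectively,
$$\langle Y-\hat Y,\Pi X\Pi'\rangle\le\varepsilon\quad(\Pi\in\mathcal B_n,\ \Pi'\in\mathcal B_d),\qquad\langle Y-\hat Y,\hat Y\rangle\ge0.\tag{5}$$

## Appendix C. Proofs and theoretical analysis

### C.1 Proof of Lemma 1

Set
$$b=\frac{256}{\varepsilon^2},\quad\beta=\frac{\varepsilon}{16b},\quad b_1=\frac3\beta,\quad\lambda=\frac{\varepsilon}{16bb_1},\quad\gamma=\frac{\lambda^2\varepsilon}{16C_G}.$$
These depend only on $\varepsilon$. Let $m=\lceil6\max(\beta^{-4},b^2\delta^{-2})\rceil$. Obtain $R'$ from $R$ by setting to zero the entries of modulus greater than $b$.

*The algorithm.* A seed is a sequence $(j_s,i_s,w_s)_{s\le m}$ in $[d]\times[d]\times\{-1,0,1\}$. It defines the $n\times n$ matrix
$$Q^0_{uv}=\frac1m\sum_sw_sR'_{uj_s}X_{vi_s}.$$
Set column $v$ to zero if $m^{-1}\sum_sX_{vi_s}^2>b_1^2$, and divide by $bb_1$. Call the result $Q$, and discard it unless $\|Q\|_F\le\delta n$. Exchanging units and features gives, in the same way, $d\times d$ matrices $Q'$ with $\|Q'\|_F\le\delta d$.

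For each of the at most $(9n^2d^2)^m$ pairs $(Q,Q')$, apply noncommutative Grothendieck rounding to
$$(L_0,S_0)\mapsto\langle R,(Q\circ L_0)X(Q'\circ S_0)\rangle\tag{6}$$
over contractions. Return the best pair $L=Q\circ L_0$, $S=Q'\circ S_0$.

*The output is compressible.* By construction, $Q_{uv}=\sum_sp_{us}q_{vs}$ with $\sum_sp_{us}^2\le1$ and $\sum_sq_{vs}^2\le1$. For vectors $x,y$, Cauchy–Schwarz gives
$$|x^\top(Q\circ L_0)y|\le\sum_s|x\circ p_{\cdot s}|\,|y\circ q_{\cdot s}|\le|x|\,|y|,$$
so $L$ is a contraction. At most $\delta n^2$ entries of $Q$ exceed $\sqrt\delta$ in modulus. On the other positions, the squared entries of $L$ sum to at most $\delta\|L_0\|_F^2\le\delta n$. The same argument applies to $S$.

It remains to find a pair of seeds for which the maximum of (6) is at least $\lambda^2\varepsilon/16$.

*A core of rows and columns.* By bilinearity, assume that $\Pi,\Pi'$ are signed permutations. Write $(\Pi X\Pi')_{uj}=e_ue'_jX_{\pi(u),\pi'(j)}$ with signs $e_u,e'_j$. The entries where $R\ne R'$ have density at most $b^{-2}$. Hölder's inequality and (2) give
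$$\frac1{nd}\sum_{u,j}|R_{uj}-R'_{uj}|\,|(\Pi X\Pi')_{uj}|\le b^{-1/2}=\frac\varepsilon{16}.\tag{7}$$
Hence $G=R'\circ(\Pi X\Pi')$ has average entry at least $\varepsilon/2$, and $\|G\|\le b$.

Choose $U\subseteq[n]$ and $J\subseteq[d]$ to maximize
$$\sum_{U\times J}G_{uj}-\frac\varepsilon8\big(|U|d+|J|n\big).$$
Comparison with $[n]\times[d]$ shows that $\sum_{U\times J}G_{uj}\ge\varepsilon nd/4$. Comparison with the removal of one row or column shows that
$$\frac1d\sum_{j\in J}G_{uj}\ge\frac\varepsilon8\quad(u\in U),\qquad\frac1n\sum_{u\in U}G_{uj}\ge\frac\varepsilon8\quad(j\in J).\tag{8}$$

*A good seed exists.* Draw $j_1,\dots,j_m$ independently and uniformly from $[d]$. Put $i_s=\pi'(j_s)$ and $w_s=e'_{j_s}\mathbf 1\{j_s\in J\}$. Separating the mean from the variance,
$$\mathbb E\|Q^0\|_F^2\le\frac{\|R'\|_F^2\|X\|_{\rm op}^2}{d^2}+\frac{b^2n^2}m\le\frac{\delta^2n^2}3.$$
By (8), $e_u\mathbb EQ^0_{u,\pi(u)}\ge\varepsilon/8$ for $u\in U$. Moreover, $\sum_u\operatorname{Var}Q^0_{u,\pi(u)}\le b^2n/m$.

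Call $u\in U$ bad if $e_uQ^0_{u,\pi(u)}<\varepsilon/16$ or if column $\pi(u)$ is set to zero. By the Chebyshev and Markov inequalities, the expected number of bad units is at most
$$n\big(\beta^{-2}/m+b_1^{-2}\big)\le\beta^2n/3.$$
Applying Markov's inequality to both expectations gives a seed that is not discarded and has at most $\beta^2n$ bad units. On the set $U'$ of the remaining units of $U$, we have $|Q_{u,\pi(u)}|\ge\lambda$.

By symmetry, some retained $Q'$ satisfies $|Q'_{\pi'(j),j}|\ge\lambda$ on a set $J'\subseteq J$ that omits at most $\beta^2d$ features.

*The value of (6).* By Cauchy–Schwarz, passing from $U\times J$ to $U'\times J'$ changes the sum of $G$ by at most $2\beta b\,nd=\varepsilon nd/8$. Let $\Pi_0$ be $\Pi$ with the rows outside $U'$ set to zero, and let $\Pi_0'$ be $\Pi'$ with the columns outside $J'$ set to zero. Using (7),
$$\langle R,\Pi_0X\Pi_0'\rangle\ge\frac\varepsilon4-\frac\varepsilon8-\frac\varepsilon{16}=\frac\varepsilon{16}.$$
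We can write $\lambda\Pi_0=Q\circ L_0$, where $L_0$ has at most one nonzero entry in each row and column, of modulus at most 1. Thus $L_0$ is a contraction. Similarly, $\lambda\Pi_0'=Q'\circ S_0$ for a contraction $S_0$. The maximum of (6) is at least $\lambda^2\varepsilon/16$, so rounding achieves $\gamma$. ∎

### C.2 Proof of Theorem 1

We first show that compressible matrices cannot overfit.

**Lemma 5.** *In the proportional regime, let $V,V'$ be random $n\times d$ matrices. Suppose that $(V,V')$ is the image, under a linear map of bounded norm, of a vector of independent centred variables with bounded sub-Gaussian norms. For every $t\in(0,1)$ there is $\delta>0$ such that, with probability $1-o(1)$, both matrices have operator norm at most $C\sqrt n$ and*
$$\big|\langle LVS,L'V'S'\rangle-\mathbb E\langle LVS,L'V'S'\rangle\big|\le t$$
*for all $\delta$-compressible $L,S,L',S'$. The expectation holds these four matrices fixed.*

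*Proof.* For unit vectors $x,y$, the variable $x^\top Vy$ has bounded sub-Gaussian norm. A union bound over nets of the two spheres gives $\|V\|_{\rm op}\le C\sqrt n$ with probability $1-o(1)$, and $\mathbb E\|V\|_{\rm op}^2\le Cn$. The same holds for $V'$.

In the definition of compressibility, we may take $L^\circ$ to be a restriction of $L$, so that $\|L^\circ\|_F\le\sqrt n$. There are at most $(e/\delta)^{\delta n^2}$ supports. On each support, the ball of radius $\sqrt n$ has a $\sqrt{\delta n}$-net of size at most $(3/\sqrt\delta)^{\delta n^2}$. Hence the $\delta$-compressible matrices contain a $4\sqrt{\delta n}$-net, in Frobenius norm, of size at most $\exp(C\delta\log(e/\delta)n^2)$.

Replacing the four matrices by net points changes the inner product and its expectation by at most $C\sqrt\delta$. Indeed,
$$\|(L-\tilde L)VS\|\le\|L-\tilde L\|_F\|V\|_{\rm op}/\sqrt{nd},$$
and similarly for the other factors.

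For fixed net points, $nd\langle LVS,L'V'S'\rangle$ is a quadratic form whose matrix has bounded operator norm and rank at most $nd$. By Hanson–Wright, the inner product deviates by more than $t/2$ with probability at most $2e^{-ct^2nd}$. Since $nd\ge n^2/\kappa$, a union bound finishes the proof for small $\delta$. ∎

Now divide $X$ by a constant so that its entries have fourth moment at most $1/2$; this only rescales $\varepsilon$. Let $\gamma$ be given by Lemma 1 at accuracy $\varepsilon/3$, and put $t=\varepsilon\gamma^2/3$. Choose $\delta$ from Lemma 5 with $V=V'=X$. Then (2) holds with probability $1-o(1)$.

Run Algorithm 3 and set
$$\mathcal L_u=\{v:|(L_s)_{uv}|\ge t\text{ for some }s\le r\}.$$
Rows of a contraction have length at most 1, so $|\mathcal L_u|\le(\gamma t)^{-2}$.

Let $\Pi,\Pi'$ be as in the theorem. They are $\delta$-compressible for large $n$. For fixed matrices,
$$\mathbb E\langle LXS,\Pi X\Pi'\rangle=\operatorname{Var}(X_{11})\,\frac{\operatorname{tr}(L^\top\Pi)}n\,\frac{\operatorname{tr}(S^\top\Pi')}d.$$
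Since $\Pi$ vanishes on the lists, $|\operatorname{tr}(L_s^\top\Pi)|\le tn$. Also $|\operatorname{tr}(S_s^\top\Pi')|\le d$. By Lemma 5, (4) and (5),
$$\langle Y,\Pi X\Pi'\rangle\le\varepsilon/3+2rt\le\varepsilon.$$
All events used concern $X$ alone, so the conclusion holds for every $Y$. ∎

### C.3 Proof of Lemma 2

The standardized innovations of a regular array are independent standard normal variables. Hence any fixed $M$ entries have sum of squares at most $CM$, with probability at least $1-e^{-M}$. We call this the *norm bound*. The next lemma replaces mixing assumptions.

**Lemma 6.** *Let $V$ be regular and $\Lambda\ge1$. Let $h_1,\dots,h_M$ be $\Lambda$-Lipschitz functions. Suppose that each uses at most $\Lambda$ entries, that each entry is used by at most $\Lambda$ functions, and that each $|h_s|$ is at least $1/\Lambda$ at some point with coordinates in $[-\Lambda,\Lambda]$. Then, for some $c=c(K,\Lambda)>0$,*
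$$\mathbb P\Big(\sum_sh_s(V)^2<cM\Big)\le e^{-cM}.$$

*Proof.* Greedily select at least $M/\Lambda^2$ functions that use disjoint sets of entries. For each, assign to its entries intervals of length $\Lambda^{-3}$ centred at the given point. If all these entries fall in their intervals, then $|h_s(V)|\ge1/(2\Lambda)$.

Given the earlier entries, each entry falls in its interval with probability at least some $q(K,\Lambda)>0$. By sequential coupling, these indicators dominate independent Bernoulli$(q)$ variables. The number of selected functions with $|h_s(V)|\ge1/(2\Lambda)$ therefore dominates a binomial variable with success probability $q^\Lambda$. Apply Chernoff's bound. ∎

We analyse Algorithm 2 first with $H=AX$. Fix a candidate $(j,I,J,g,s)$ such that $I$ contains neither $j$ nor a descendant of $j$. Its residuals are $D_u+\sigma_jZ_{uj}$, where
$$D_u=f_j(Y_{u,\mathsf{pa}(j)},H_{u,\mathsf{lp}(j)})-g(Y_{u,I},H_{u,J}).$$
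We have $|D_u|\le2K$, and $(D_u)_u$ is independent of $(Z_{uj})_u$. Let $\nu$ be the empirical law of $(D_u)_{u\in U}$.

*Wrong links are separated.* If $(I,J)\ne(\mathsf{pa}(j),\mathsf{lp}(j))$, some variable is an argument of exactly one of $f_j$ and $g$. At one point of its witness pair, the two functions differ by at least $1/(2K)$. If the arguments agree but $\rho(f_j,g)>\varepsilon$, the functions differ by more than $\varepsilon$ at a point of norm at most $2K/\varepsilon$.

Any prescribed value $h$ of $(AX)_{ui}$ is attained by setting $X_{vi}=h/A_{uv}$ for one neighbour $v$ and zero for the others; here $A_{uv}\ge1/k$. Each entry of $(X,Y)$ appears in at most $k$ of the $D_u$. So in both cases Lemma 6 gives $\int x^2d\nu\ge c_\varepsilon$, except with probability $e^{-c_\varepsilon m}$. The constant $c_\varepsilon$ does not depend on the nets.

*Normal residuals force small differences.* There is $\tau>0$ with the following property. Suppose that $\nu$ is supported in $[-2K,2K]$, that $\sigma,s\in[1/K,K]$, and that $\nu*N(0,\sigma^2)$ is within Kolmogorov distance $2\tau$ of $N(0,s^2)$. Then
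$$\int x^2d\nu<c_\varepsilon,\qquad|\sigma-s|<\varepsilon.\tag{9}$$
Otherwise, compactness would give a counterexample to (9) with $\nu*N(0,\sigma^2)=N(0,s^2)$. Its characteristic function would be $\hat\nu(t)=e^{-(s^2-\sigma^2)t^2/2}$. Since $\nu$ has bounded support, this forces $s=\sigma$ and makes $\nu$ the point mass at zero, a contradiction.

*Sampling and corrupted rows.* Condition on $(D_u)_u$ and apply Hoeffding's inequality at $O(1/\tau)$ quantiles. The empirical residual law is within $\tau/4$ of $\nu*N(0,\sigma_j^2)$, except with probability $Ce^{-cm}$. Set $\eta(\varepsilon)=\tau/4$. Changing that fraction of the rows of $H$ moves the empirical law by at most $\tau/4$. An accepted candidate therefore satisfies (9). It has the true parents and the claimed accuracy.

*A correct candidate is accepted.* Take the true parents and the nearest net points. The norm bound gives $\int|x|\,d\nu\le C\varepsilon'$. Hence $\nu*N(0,\sigma_j^2)$ is within $C\varepsilon'$ of $N(0,s^2)$. Choose $\varepsilon'$ so that this is at most $\tau/4$.

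Take a union bound over the at most $Cd^{2k+1}$ candidates. On the resulting event, $O$ always contains all parents of its members. Indeed, if this holds so far, then $O$ contains no descendant of any $j\notin O$, so the analysis applies to every candidate searched. Some $j\notin O$ has all its parents in $O$ and is accepted. Every accepted $j$ has $\mathsf{pa}(j)=I\subseteq O$. Induction completes the proof. ∎

### C.4 Proof of Lemma 3

Fix $u$ and a candidate row $a$ whose support differs from $\mathcal N(u)$. Write $A_u$ for the true row, and put
$$D_j=f_j(Y_{u,\mathsf{pa}(j)},(A_uX)_{\mathsf{lp}(j)})-f_j(Y_{u,\mathsf{pa}(j)},(aX)_{\mathsf{lp}(j)}).$$
Take $v$ in exactly one of the two supports, and set the other rows of $X$ to zero. Varying row $v$ then changes only one term of $D_j$. A witness pair for a lagged argument gives a point with bounded coordinates at which $|D_j|\ge1/(2K)$. Each entry appears in at most $k$ of the $D_j$. By Lemma 6, $\sum_jD_j^2\ge cd$, except with probability $e^{-cd}$.

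With the true links, the loss (3) at $a$ exceeds the loss at $A_u$ by
$$\sum_jD_j^2+2\sum_j\sigma_jZ_{uj}D_j.$$
In a topological order, $D_j$ is predictable and bounded by $2K$. The second sum is therefore sub-Gaussian with variance proxy $Cd$. The excess loss is at least $cd/2$, except with probability $2e^{-c'd}$.

By the norm bound, with probability at least $1-2ne^{-d}$,
$$\text{every row of }X\text{ and of }Y\text{ has squared length at most }Cd.\tag{10}$$
Replacing $f$ by $\hat f$ changes either loss by at most
$$\sum_j\varepsilon_0(1+|x_j|)(2|Y_{uj}|+2K),$$
where $x_j$ is the argument of the link. On (10), this is at most $C\varepsilon_0d$. Choose $\varepsilon_0$ to make it smaller than $cd/4$, and take a union bound over the at most $Cn^{k+1}$ pairs $(u,a)$. ∎

### C.5 Proof of Lemma 4

Given $X$, the rows of $Y$ are independent in both models. The expectation in the lemma is therefore $\mathbb E\prod_u\phi_u(X)$, where
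$$\phi_u(X)=\int\sqrt{p_u(y\mid X)\,p_u'(y\mid X)}\,dy\le1$$
and $p_u,p_u'$ are the two conditional densities of row $u$.

The factor $\phi_u$ uses only the rows of $X$ in $\mathcal N(u)\cup\mathcal N'(u)$. Among the units with different neighbourhoods, select at least $\eta n/(4k^2)$ for which these unions are disjoint. Their factors are independent. It suffices to prove $\mathbb E\phi_u\le e^{-cd}$ for each of them.

The factor is symmetric in the two models, so assume that some $v\in\mathcal N(u)\setminus\mathcal N'(u)$. Let $\tilde X$ be $X$ with row $v$ independently resampled. Since $p_u'$ does not depend on row $v$, the Cauchy–Schwarz and Jensen inequalities give
$$(\mathbb E\phi_u)^2\le\mathbb E\int\Big(\mathbb E_{X_v}\sqrt{p_u(y\mid X)}\Big)^2dy=\mathbb E\int\sqrt{p_u(y\mid X)\,p_u(y\mid\tilde X)}\,dy.$$
The competing model has disappeared from this bound.

Let $\mu_j,\tilde\mu_j$ be the values of $f_j$ computed from $(y,X)$ and $(y,\tilde X)$. The $N(0,\sigma^2)$ density satisfies
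$$\sqrt{\varphi_\sigma(y-\mu)\varphi_\sigma(y-\tilde\mu)}=e^{-(\mu-\tilde\mu)^2/(8\sigma^2)}\,\varphi_\sigma\Big(y-\frac{\mu+\tilde\mu}2\Big).$$
The bound therefore equals
$$\mathbb E\exp\Big(-\sum_j\frac{(\mu_j-\tilde\mu_j)^2}{8\sigma_j^2}\Big),$$
where $y$ is generated in topological order with conditional means $(\mu_j+\tilde\mu_j)/2$.

The array $(X,\tilde X_v,y)$ is regular. A witness pair for a lagged argument gives a point with bounded coordinates at which $|\mu_j-\tilde\mu_j|\ge1/K$. Each entry appears in at most $k$ of these differences. Lemma 6 bounds the last expectation by $2e^{-cd}$, which suffices for large $d$. ∎

### C.6 Proof of Theorem 2

Take $\varepsilon_0$ from Lemma 3 and put $\eta=\eta(\varepsilon_0)/(k+1)$.

Consider a model with the true $(\mathcal N,W,P)$ whose links and noise scales are accurate to $\varepsilon_1$. On (10), its log-likelihood differs from the true one by at most $C\varepsilon_1nd$, by the estimate at the end of C.4. Choose $\varepsilon_1\le\varepsilon_0$ with $C\varepsilon_1<c_0\eta$, and put $\eta_1=\eta(\varepsilon_1)$.

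We prove correctness for any lists, computed before $U$ is drawn, such that
$$\mathcal N(u)\subseteq\mathcal L_u\quad\text{for all but }\eta_1n/2\text{ units}.\tag{11}$$
The default lists satisfy (11).

By Hoeffding's inequality for sampling without replacement, at most $\eta_1m$ units of $U$ have incomplete lists, except with probability $e^{-cm}$. Step 2 then tries a choice that is correct on all the other units of $U$. By Lemmas 2 and 3, this choice yields an admissible model with the true $(\mathcal N,W,P)$ and accuracy $\varepsilon_1$. Its likelihood ratio to the truth exceeds $e^{-c_0\eta nd}$.

Every kept model belongs to a fixed family of size at most $\exp(Cn\log n+Cd\log d)$, because its links and scales lie in fixed finite nets. Consider a member with at least $\eta n$ wrong neighbourhoods. By Lemma 4 and Markov's inequality, its likelihood ratio exceeds $e^{-c_0\eta nd}$ with probability at most $e^{-c_0\eta nd/2}$. Under the two size conditions, a union bound excludes all such members.

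The model selected in step 3 thus has fewer than $\eta n$ wrong neighbourhoods. Row $u$ of $\tilde A$ is correct whenever the neighbourhoods of $u$ and of its true neighbours are correct. So $\tilde A$ has at most $(k+1)\eta n=\eta(\varepsilon_0)n$ wrong rows. Lemma 2 is uniform over such corruptions, and Lemma 3 is uniform over accurate links. Step 4 therefore returns $(\mathcal N,W,P)$.

Taking first $C_1$ and then $C$ large makes the total failure probability at most $\alpha$. Step 2 examines at most $(Cn)^{km}$ choices, each in polynomial time. ∎

### C.7 Proof of Theorem 3

By C.6, it suffices to compute lists of constant size that satisfy (11) with probability $1-o(1)$.

*Test functions.* The *type* of an edge $v\in\mathcal N(u)$ is $(a,s)$, where $a=A_{uv}$ and $s^2=\sum_{w\ne v}A_{uw}^2$. The number of types is bounded in terms of $k$.

Normalize $g_{ji}(0)=0$. Each $g_{ji}$ then belongs to the class of $K$-Lipschitz functions that are bounded by $2K$ and have oscillation at least $1/K$ on $[-K,K]$. This class is compact under locally uniform convergence. For independent standard normal $\xi,\xi'$, define
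$$\psi_t(x)=\mathbf 1\{x\le t\}-\mathbb P(\xi\le t),\qquad\Gamma(g,a,s,t)=\mathbb E[g(a\xi+s\xi')\psi_t(\xi)].$$
If $\Gamma$ vanished for all $t$, then $x\mapsto\mathbb Eg(ax+s\xi')$ would be constant. Gaussian convolution is injective on bounded continuous functions, so $g$ would be constant, which is excluded.

Since $\Gamma$ is continuous in $g$, compactness gives a finite set $\mathcal T$ and $\omega>0$ such that $\max_{t\in\mathcal T}|\Gamma(g,a,s,t)|\ge\omega$ for every $g$ and every type.

*Every edge produces correlation.* Number the features in a topological order. At least $d/k$ features $i$ have a lagged child; let $j(i)$ be the first such child. Select at least $d/k^2$ of these features with distinct $j(i)$.

Fix a type $(a,s)$. By pigeonhole, there are $t\in\mathcal T$ and a set $I$ of at least $d/(k^2|\mathcal T|)$ selected features on which $|\Gamma(g_{j(i),i},a,s,t)|\ge\omega$. Let $e_i$ be the sign of this quantity. For an edge of this type, put
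$$T_{uv}=\frac1d\sum_{i\in I}e_iY_{u,j(i)}\psi_t(X_{vi}).$$

Let $\mathcal F_j$ be generated by $Z_{u1},\dots,Z_{uj}$ and by all columns $i$ of $X$ with $j(i)\le j$. Then $Y_{uj}$ is $\mathcal F_j$-measurable. For $j=j(i)$, column $i$ is independent of $\mathcal F_{j-1}$, $Z_{uj}$ and the other columns, taken together. These determine every term of $Y_{uj}$ except $g_{ji}((AX)_{ui})$. Since $\psi_t$ is centred,
$$\mathbb E[Y_{uj}\psi_t(X_{vi})\mid\mathcal F_{j-1}]=\Gamma(g_{ji},a,s,t).$$
The summands are bounded by $K+K|Z_{uj}|$. Sub-Gaussian martingale concentration shows that, except with probability $kne^{-cd}$, all edges of all types satisfy
$$T_{uv}\ge\omega':=\frac{\omega}{2k^2|\mathcal T|}.$$

*The lists.* With probability $1-o(1)$, we have $\|Y\|\le C_2$ for a constant $C_2$. For each $t\in\mathcal T$, apply Theorem 1 with accuracy $\varepsilon$ to $\psi_t(X)$ and $Y/C_2$, where $\psi_t$ acts entrywise. Let $\mathcal L_u$ be the union of the resulting lists and $\{u\}$.

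Suppose that $M$ edges of one type are missed. Let $\Pi\in\mathcal B_n$ be $1/k$ times their indicator matrix. Let $\Pi'\in\mathcal B_d$ have entries $\Pi'_{i,j(i)}=e_i$ for $i\in I$, and zeros elsewhere. Then
$$\frac{M\omega'}{kn}\le\langle Y,\Pi\psi_t(X)\Pi'\rangle\le C_2\varepsilon.$$
Summing over the types and choosing $\varepsilon$ small gives (11). ∎

### C.8 Proof of Theorem 4

Divide $X$, $Y$ and $E$ by the same large constant. By Gaussian concentration of the $\ell_2$ and $\ell_4$ norms, $\|Y\|\le1$ and the first condition in (2) hold with probability $1-o(1)$. The second follows from Lemma 5.

Run Algorithm 3 with accuracy $\varepsilon'$. Choose $\delta$ so that Lemma 5 holds with error $t$ for both $(X,X)$ and $(X,E)$. Put
$$\hat T=\sum_sc_sL_s\otimes S_s,\qquad D=AXB-\hat Y,\qquad M=K^2+\gamma^{-2}.$$
For large $n$, the matrices $A/K$ and $B/K$ and the identities are $\delta$-compressible. By (5) and Lemma 5,
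$$\|D\|^2=\langle Y-\hat Y,AXB\rangle-\langle Y-\hat Y,\hat Y\rangle-\langle E,D\rangle\le K^2\varepsilon'+Mt.$$

With the coefficients held fixed, $D$ is the image of $X$ under a linear map of Hilbert–Schmidt norm $\|\hat T-A\otimes B\|_F$. The covariance of $X$ is bounded below. Expanding $\|D\|^2$ and applying Lemma 5 therefore gives
$$\|D\|^2\ge c\,\frac{\|\hat T-A\otimes B\|_F^2}{nd}-M^2t.$$
Choose $\varepsilon'$ first and then $t$. This is possible because $\gamma$ does not depend on $\delta$, and it proves the first claim.

Block $(u,v)$ of $A\otimes B$ is $A_{uv}B$. Its Frobenius norm is either zero or at least $\sqrt d/K^{3/2}$. Threshold the blocks of $\hat T$ at half this value. Each error contributes at least $d/(4K^3)$ to $\|\hat T-A\otimes B\|_F^2$, which proves the second claim. ∎

### C.9 Proof of Theorem 5

Take $X$ with i.i.d. standard normal entries and $\sigma_j=1$. Let every link be the sum of its at most two arguments, clipped to $[-1,1]$. These links satisfy Assumption 2. By the chain rule, two such models with a common topological order have Kullback–Leibler divergence at most $2nd$.

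For the first claim, let $W$ be empty and $\mathsf{lp}(j)=\{j\}$. Let the network consist of all self-loops and an undirected perfect matching between two fixed disjoint sets of $\lfloor n/2\rfloor$ units. Fano's inequality bounds the average error probability below by
$$1-\frac{2nd+\log2}{\log(\lfloor n/2\rfloor!)}.$$
This is at least $1/2$ when $2\le d\le c\log n$ and $c$ is small.

For the second claim, take $\mathcal N(u)=\{u\}$ and give each feature its own lag. Add a perfect matching directed from one fixed set of $\lfloor d/2\rfloor$ features to a disjoint set of the same size, placing it either in $W$ or in $P$. Each family has $\lfloor d/2\rfloor!$ members and a common topological order. The same bound applies with $n$ and $d$ exchanged. ∎
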